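\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathbb{S}^n_{\scriptscriptstyle++}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Tensor models are NP-hard]{Linear optimization is NP-hard on every tensor model of the Grassmannian}
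\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that unconstrained linear optimization over the Grassmannian $\Gr(k,n)$ is NP-hard in every equivariant model of bounded order, except those that are affine in the projection matrix. This holds however $k$ depends on $n$. We obtain the same classification for the Stiefel manifold with $k$ fixed, the orthogonal group, and the Cartan manifold: models made of vectors and matrices are polynomial-time and all others are NP-hard. The main step is an approximation-preserving reduction that applies to the $\OO(n)$-orbit of an arbitrary nonzero tensor of order at least three on $\R^k$, for $k\le n^{1-\delta}$. As special cases, computing the comass of a form is NP-hard, and deciding whether an Einstein curvature tensor has nonnegative sectional curvature is coNP-hard.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

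Unconstrained linear programming (LP) over the Grassmannian is an eigenvalue problem, whereas unconstrained quadratic programming (QP) is NP-hard, as Lai, Lim, and Ye have shown \cite{LLY}. They stress that the words linear and quadratic mean nothing until one fixes a \emph{model} of the manifold, and their own choice is the set of projection matrices $P$. But infinitely many models respect the symmetry of the Grassmannian, and a function of high degree in one is linear in another. This suggests a question that we have not seen asked: \emph{In which models is LP tractable?}

Put differently, is there a rotation-invariant linear space of objectives, other than the affine functions of $P$, that can be optimized efficiently? The hardness of QP does not decide this. The quadratics have proper invariant subspaces, such as the sectional curvature functions on $\Gr(2,n)$, and in higher degrees there are invariant spaces that contain no nonzero quadratic at all.

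We answer the question for the four manifolds below. We call a model a \emph{matrix model} if it consists of vectors and matrices once all traces have been split off, and a \emph{tensor model} otherwise. Precise definitions are in Sections~\ref{sec:mod} and \ref{sec:back}.
\begin{center}
\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\textsc{manifold} & \textsc{objectives of a matrix model} & \textsc{tensor models}\\\hline
Stiefel manifold $\V(k,n)$, $k$ fixed & of degree at most two in $Y$ & Section~\ref{sec:stie}\\
Grassmannian $\Gr(k,n)$, any $k=k(n)$ & $c+\tr(AP)$ & Section~\ref{sec:gr}\\
Orthogonal group $\OO(n)$ & $c+\tr(AQ)$ & Section~\ref{sec:gr}\\
Cartan manifold $\PD$ & $c+\tr(AX)+\tr(BX^{-1})$ & Section~\ref{sec:car}
\end{tabular}
\end{center}

\begin{theorem}[Dichotomy]\label{thm:main}
For each manifold in the table, LP is polynomial-time over every explicit family of matrix models, and NP-hard over every explicit family of tensor models.
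\end{theorem}

So a single objective outside the middle column makes an invariant space of objectives NP-hard. For tensor models of the compact manifolds we also rule out an FPTAS, as well as polynomial-time algorithms whose error is a fixed fraction $\varepsilon$ of the range of the objective. Here $\delta>0$ is any constant and ETH is the exponential time hypothesis.
\begin{center}
\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\textsc{manifold} & \textsc{no $\varepsilon$-approximation for} & \textsc{assumption}\\\hline
$\V(k,n)$ with $k\le n^{1-\delta}$ & $\varepsilon<1/2$ & ETH\\
$\Gr(k,n)$ with $n^\delta\le k\le n-n^\delta$, and $\OO(n)$ & $\varepsilon<1/2-1/\pi$ & $\mathrm{P}\ne\mathrm{NP}$\\
$\Gr(k,n)$ with any $k$ & $\varepsilon<1/2-1/\pi$ & ETH
\end{tabular}
\end{center}

The earlier hardness results known to us each treat a particular class of objectives. These include cubic forms on the sphere and the tensor spectral norm \cite{Nes,HL}, orthogonal low-rank approximation of tensors \cite{MK}, quadratics or cubics on Grassmann, Stiefel, flag, and Cartan manifolds \cite{LLY,LLT,TKLL}, and the unbalanced Procrustes problem \cite{Shu}. The convex hull of a model of a compact homogeneous space is an orbitope \cite{BB,SSS}. Orbitopes of polar representations are spectrahedra \cite{KS}. In the other direction, Barvinok and Blekherman \cite{BB} suspected NP-hardness for the Pl\"ucker model with fixed $k\ge3$, which we confirm in Corollary~\ref{cor:comass}.

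The difficulty in a classification is that the model is not ours to choose. A tensor model of $\V(k,n)$ involves an arbitrary tensor on $\R^k$, and we cannot expect to know where even a simple objective attains its maximum. Our reduction lets the optimization algorithm construct the gadget. We take the Kronecker product of a trial gadget with the hard instance, optimize, and use the answer to compress the product into a new gadget. A round can overestimate the value of the instance only by increasing a bounded potential, so some round is accurate.

\subsection*{Notations} We regard $T\in(\R^n)^{\otimes d}$ as a $d$-linear form and call its arguments \emph{slots}. We write $\ip{\cdot}{\cdot}$ for the entrywise inner product, $\norm{T}$ for the spectral norm, i.e., the maximum of $T(x_1,\dots,x_d)$ over unit vectors, and $(A_1,\dots,A_d)\cdot T$ for $(A_1\otimes\dots\otimes A_d)T$. The Kronecker product of $W\in(\R^k)^{\otimes d}$ and $S\in(\R^N)^{\otimes d}$ is $W\boxtimes S\in(\R^k\otimes\R^N)^{\otimes d}$. Standard basis vectors are $e_1,e_2,\dots$.

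\section{Matrix models and tensor models}\label{sec:mod}

Each of our manifolds $\M$ carries a transitive action of a group $G$.
\begin{center}
\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
$\M$ & $G$ & \textsc{action} & \textsc{base point}\\\hline
$\V(k,n)=\{Y\in\R^{n\times k}:Y^\tp Y=I\}$ & $\OO(n)$ & $gY$ & $Y_0=[e_1,\dots,e_k]$\\
$\Gr(k,n)=\{P:P^2=P=P^\tp,\ \tr P=k\}$ & $\OO(n)$ & $gPg^\tp$ & $P_0=Y_0Y_0^\tp$\\
$\OO(n)$ & $\OO(n)\times\OO(n)$ & $g_1Qg_2^\tp$ & $I$\\
$\PD=\{X:X=X^\tp\succ0\}$ & $\GL(n)$ & $gXg^\tp$ & $I$
\end{tabular}
\end{center}
A \emph{tensor space} of order $d$ is $(\R^n)^{\otimes d}$ with $G$ acting on each slot. For $\OO(n)$ the action is by $g$. For $\OO(n)\times\OO(n)$ it is by $g_1$ on the slots designated \emph{left} and by $g_2$ on those designated \emph{right}. For $\GL(n)$ it is by $g$ on \emph{upper} slots and by $g^{-\tp}$ on \emph{lower} slots. Since $G$ is closed under transposition, orthogonal projection onto an invariant subspace commutes with $G$.

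\begin{definition}[Model]
A \emph{model} of $\M$ is a list $\mu=(\mu_1,\dots,\mu_p)$ of $G$-equivariant maps from $\M$ to tensor spaces. Its \emph{objectives} are the functions $f(x)=\sum_i\ip{T_i}{\mu_i(x)}$.
\end{definition}

We do not require $\mu$ to be injective. Thus the models of $\V(k,n)$ include those of its quotients, such as flag manifolds and oriented Grassmannians. The objectives of a model form a $G$-invariant linear space. Conversely, any $G$-invariant linear space of polynomial functions of bounded degree arises this way: take the model that lists all monomials up to that degree, and project it orthogonally onto the coefficient vectors of the functions in the given space.

A pair of slots is \emph{contractible} if the identity matrix placed in that pair is $G$-invariant. For the three groups this means, respectively, any two slots, two slots on the same side, and an upper slot with a lower slot. A tensor is \emph{traceless} if its contraction over every contractible pair vanishes. The \emph{traceless part} of a tensor is its orthogonal projection onto the traceless tensors. It vanishes if the tensor has a factor $I$ in a contractible pair.

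\begin{definition}[Height]
A \emph{constituent} of $\mu$ is a map obtained from some $\mu_i$ by contracting zero or more contractible pairs and then taking the traceless part. The \emph{height} of $\mu$ is the largest order of a nonzero constituent, or zero if there is none. We call $\mu$ a \emph{matrix model} if its height is at most two and a \emph{tensor model} otherwise.
\end{definition}

The projection, involution, and quadratic models of the Grassmannian in \cite{LLY} are matrix models.

For a perfect matching $\pi$ of the slots, let $x^\pi$ be the tensor product of one matrix for each pair of $\pi$, chosen as follows. On $\Gr(k,n)$ the matrix is $2P-I$. On $\OO(n)$ it is $Q$, and we only allow pairs that join a left slot to a right slot. On $\PD$ it is $X$ for two upper slots and $X^{-1}$ for two lower slots, and we allow no other pairs.

\begin{lemma}[Normal form]\label{lem:nf}
A model and the list of its constituents are linear functions of each other. On $\V(k,n)$, a constituent $\varphi$ of order $d$ is the traceless part of $(Y,\dots,Y)\cdot v$ for some $v\in(\R^k)^{\otimes d}$. On the other three manifolds it is the traceless part of $\sum_\pi c_\pi x^\pi$ for some $c_\pi\in\R$, and in particular it vanishes if $d$ is odd.
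\end{lemma}
\begin{proof}
Suppose a tensor and all its iterated contractions have zero traceless part. By induction on the order its contractions vanish. So it is traceless, and hence zero. The linear map that takes $\mu(x)$ to its constituents is therefore injective.

The tensor $\varphi(x_0)$ at the base point $x_0$ is fixed by the stabilizer of $x_0$. In the four cases this is $\OO(n-k)$, $\OO(k)\times\OO(n-k)$, $\OO(n)$, and $\OO(n)$. By the first fundamental theorem of invariant theory \cite[Section~5.3]{GW}, the $\OO(l)$-invariant tensors on $\R^l$ are spanned by products of identity matrices over perfect matchings.

For $\V(k,n)$, split each slot as $\R^k\oplus\R^{n-k}$. Then $\varphi(Y_0)$ is a sum of products of a tensor on $\R^k$ with copies of $I-P_0$. Expanding gives a tensor $v$ on $\R^k$ plus terms with a factor $I$. For $\Gr(k,n)$ we get products of $P_0$ and $I-P_0$, which we expand in $I$ and $2P_0-I$. For the last two manifolds we get products of $I$. In every case, taking the traceless part fixes $\varphi(x_0)$ and removes the terms with $I$ in a contractible pair. This proves the formulas at $x_0$, and equivariance extends them to $\M$.
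\end{proof}

Taking $d\le2$ gives the middle column of the first table in Section~\ref{sec:intro}.

\section{Background and assumptions}\label{sec:back}

\subsection{The computational problem}
We work in the bit model. A family of models, one for each sufficiently large $n$, is \emph{explicit} if the orders of its tensor spaces are bounded by a constant $D$, and if $k=k(n)$ and the tensors $\mu_i(x_0)$ are rational and computable in time polynomial in $n$. The bound on the order keeps the number of coordinates polynomial. The linear maps in Lemma~\ref{lem:nf}, the tensor $v$, and the numbers $c_\pi$ can then be taken rational and found in polynomial time by solving linear systems. In particular, an objective of a constituent is readily converted into an objective of $\mu$.

An instance of \emph{LP} consists of $n$, rational tensors $T_i$, and a rational tolerance written in binary. The task is to find a rational $x\in\M$ whose value is within the tolerance of $\sup f$, or to report that $f$ is unbounded above. NP-hardness is with respect to polynomial-time Turing reductions unless we say otherwise.

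For compact $\M$ we measure approximation as in \cite{LLY}. An \emph{$\varepsilon$-approximation} is a polynomial-time algorithm that returns a rational point $x$, or merely a rational point $\mu(x)$ of the model, with
\begin{equation}\label{eq:apx}
f_{\max}-f(x)\le\varepsilon(f_{\max}-f_{\min}).
\end{equation}
An \emph{FPTAS} does this for any given $\varepsilon$, in time polynomial also in $1/\varepsilon$. In our reductions $f_{\max}-f_{\min}$ has a known positive lower bound of polynomial bit length, so a polynomial-time algorithm for LP could replace the FPTAS. Each proof that there is no FPTAS unless $\mathrm{P}=\mathrm{NP}$ therefore shows that LP is NP-hard.

\subsection{The hard problems}
ETH asserts that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$. To estimate a number $b\ge0$ \emph{within ratio $\alpha$} is to output a number in $[\alpha b,b]$. For $a\in(\R^N)^{\otimes l}$, let $\norm{a}_\square$ be the maximum of $a(t_1,\dots,t_l)$ over $t_j\in[-1,1]^N$. We will use the following facts.
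\begin{enumerate}[\upshape ({H}1)]
\item Computing the clique number $\omega(\Gamma)$ of a graph $\Gamma$ with $q$ vertices is NP-hard. Under ETH it cannot be done in time $2^{o(q)}$ \cite{IPZ}.
\item For every constant $\alpha>0$, 3-SAT with $s$ clauses reduces in time $2^{o(s)}$ to estimating $\norm{A}_{2\to4}=\max_{\norm{x}_2=1}\norm{Ax}_4$ within ratio $\alpha$ for a square matrix $A$ \cite[Theorems~2.5 and 9.4]{BBH}.
\item It is NP-hard to estimate $\norm{a}_\square$ within any constant ratio $\alpha>2/\pi$ if $l\ge2$, and within any constant ratio $\alpha>0$ if $l\ge3$.
\end{enumerate}
For $l=2$, (H3) is the hardness of the little Grothendieck problem \cite{BRS}, since $\norm{a}_\square=\max_{t\in\{\pm1\}^N}a(t,t)$ when $a$ is positive semidefinite. For $l=3$, let $p$ be an average of signed products of three distinct variables. H\aa stad \cite{Has} showed that for every $\gamma>0$ it is NP-hard to distinguish $\max p\ge1-\gamma$ from $\max p\le\gamma$ over $\{\pm1\}^N$. As $p$ is odd and multilinear, the polarization formula gives $\max p\le\norm{a}_\square\le\frac92\max p$ for the symmetric trilinear form $a$ of $p$. Larger $l$ follow by appending factors $e_1$.

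\section{LP over invariant sets of low-rank tensors}\label{sec:low}

Fix $d\ge3$. Call $S\in(\R^N)^{\otimes d}$ \emph{multiplicative} if $\norm{W\boxtimes S}\le\norm{W}\norm{S}$ for every $k$ and every $W\in(\R^k)^{\otimes d}$. The next lemma collects known facts in the form that we need. The use of the Motzkin--Straus theorem \cite{MS} follows \cite{Nes,HL}. Multiplicativity of nonnegative tensors is due to Zhu, Chen, and Hayashi \cite{ZCH}, and part (b) is a version of the multiplicativity of separable measurements in \cite{HM}.

\begin{lemma}[Hard multiplicative tensors]\label{lem:mult}
In polynomial time one can construct:
\begin{enumerate}[\upshape (a)]
\item from a graph $\Gamma$ with $q$ vertices, a multiplicative $S_\Gamma$ with $N=q^2$ and $\norm{S_\Gamma}^2=1-1/\omega(\Gamma)$;
\item from a matrix $A\in\mathbb{Q}^{N\times N}$, a multiplicative $S_A$ with $\norm{S_A}=\norm{A}_{2\to4}^2$.
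\end{enumerate}
\end{lemma}
\begin{proof}
A unit vector of $\R^k\otimes\R^N$ is a $k\times N$ matrix $X$ of Frobenius norm one, and
\[
(W\boxtimes S)(X_1,\dots,X_d)=\ip{W}{(X_1,\dots,X_d)\cdot S}.
\]
Since $\norm{X_je_1}\le1$, appending a factor $e_1$ to $S$ preserves its norm and its multiplicativity. So does padding with zeros. Hence we may take $d=3$.

(a) Let $(b_{ij})$ be the adjacency matrix of $\Gamma$ and set $S_\Gamma(x,y,z)=\frac12\sum_{i,j}b_{ij}(x_iy_j+x_jy_i)z_{ij}$. For fixed $z$ this is a symmetric bilinear form, so its largest absolute value on unit vectors is attained with $x=y$. Maximizing over $z$ and applying the Motzkin--Straus theorem gives
\[
\norm{S_\Gamma}^2=\max_{\norm{x}=1}\sum_{i,j}b_{ij}x_i^2x_j^2=1-\frac1{\omega(\Gamma)}.
\]
The entries $s_{ijl}$ of $S_\Gamma$ are nonnegative, so
\[
(W\boxtimes S_\Gamma)(X_1,X_2,X_3)\le\norm{W}\sum_{i,j,l}s_{ijl}\norm{X_1e_i}\norm{X_2e_j}\norm{X_3e_l}\le\norm{W}\norm{S_\Gamma}.
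\]

(b) Let $a_i^\tp$ be the rows of $A$ and set $S_A=\sum_ia_i\otimes a_i\otimes e_i$. By Cauchy--Schwarz, $\norm{S_A}^2=\max\sum_i(a_i^\tp x)^2(a_i^\tp y)^2=\norm{A}_{2\to4}^4$. If $X$ has rows $x_j^\tp$ and Frobenius norm one, the triangle inequality gives $(\sum_i\norm{Xa_i}^4)^{1/2}\le\sum_j\norm{Ax_j}_4^2\le\norm{A}_{2\to4}^2$. By H\"older's inequality,
\[
(W\boxtimes S_A)(X_1,X_2,X_3)\le\norm{W}\sum_i\norm{X_1a_i}\norm{X_2a_i}\norm{X_3e_i}\le\norm{W}\norm{A}_{2\to4}^2.\qedhere
\]
\end{proof}

The possible values of $\norm{S_\Gamma}$ lie in $[0,1]$ and are at least $1/(2q^2)$ apart.

Let $m=kN$. We identify $\R^m$ with $\R^k\otimes\R^N$, and $\R^k$ with its subspace $\R^k\otimes e_1$.

\begin{definition}[Admissible set]
A compact set $\K\subseteq(\R^m)^{\otimes d}$ that contains a nonzero tensor is \emph{admissible} if it is invariant under $\OO(m)^d$, acting slot by slot, and every $u\in\K$ has the form
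\begin{equation}\label{eq:core}
u=(V_1,\dots,V_d)\cdot u',\qquad V_j\in\V(k,m),\quad u'\in(\R^k)^{\otimes d}.
\end{equation}
We write $h(T)=\max_{u\in\K}\ip{T}{u}$ and $R=\max_{u\in\K}\norm{u}$.
\end{definition}

Invariance implies $\K=-\K$. So $h$ is a seminorm, and by (a) below it is a norm.

\begin{lemma}[Expansion and compression]\label{lem:h}
Let $\K$ be admissible, and let $T\in(\R^m)^{\otimes d}$, $W\in(\R^k)^{\otimes d}$, and $S\in(\R^N)^{\otimes d}$.
\begin{enumerate}[\upshape (a)]
\item $R\norm{T}\le h(T)\le k^dR\norm{T}$.
\item $h(W\boxtimes S)\ge\norm{S}\,h(W)$.
\item If $u\in\K$ is as in \eqref{eq:core}, then $W'=(V_1^\tp,\dots,V_d^\tp)\cdot T$ satisfies $\norm{W'}\le\norm{T}$ and $h(W')\ge\ip{T}{u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An $m\times m$ matrix of norm at most one is a convex combination of orthogonal matrices. Since $h$ is convex and $\OO(m)^d$-invariant,
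\begin{equation}\label{eq:mono}
h\bigl((A_1,\dots,A_d)\cdot T\bigr)\le h(T)\quad\text{whenever all }\norm{A_j}\le1.
\end{equation}
Invariance also gives $h(e_1^{\otimes d})=R$. Choose unit vectors with $T(x_1,\dots,x_d)=\norm{T}$ and take $A_j=e_1x_j^\tp$ in \eqref{eq:mono}. This gives the lower bound in (a). For the upper bound, \eqref{eq:core} expresses $\ip{T}{u}$ as a sum of $k^d$ terms, each at most $R\norm{T}$.

For (b), choose unit vectors with $S(x_1,\dots,x_d)=\norm{S}$. The matrices $A_j=I_k\otimes e_1x_j^\tp$ take $W\boxtimes S$ to $\norm{S}W$, so \eqref{eq:mono} applies.

In (c) the first inequality is clear. By invariance $u'\in\K$, and so $h(W')\ge\ip{W'}{u'}=\ip{T}{u}$.
\end{proof}

\begin{proposition}[Spectral norm as LP]\label{prop:gadget}
Let $\rho$ be the maximum of $h(W)/\norm{W}$ over nonzero $W\in(\R^k)^{\otimes d}$, and let $0\le\eta<1$. If $h(W)\ge(1-\eta)\rho\norm{W}$, then every multiplicative $S$ satisfies
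\[
\norm{S}\,h(W)\le h(W\boxtimes S)\le\frac{\norm{S}\,h(W)}{1-\eta}.
\]
\end{proposition}
\begin{proof}
The lower bound is Lemma~\ref{lem:h}(b). Applying Lemma~\ref{lem:h}(c) to a maximizer $u$ shows that $h(T)\le\rho\norm{T}$ for all $T\in(\R^m)^{\otimes d}$. Hence $h(W\boxtimes S)\le\rho\norm{W}\norm{S}$.
\end{proof}

Taking $\eta=0$ shows that every admissible set has an exact gadget $W$. When $k$ grows, however, we have no efficient way to find it. The next theorem avoids the search. Its final step is the familiar tensor power trick, and compression is what keeps the powers from growing in size.

\begin{theorem}[Adaptive reduction]\label{thm:iter}
Let $\K$ be admissible and $0<\alpha\le1$. Suppose an oracle returns, for any rational $T$, a rational $u\in\K$ with $\ip{T}{u}\ge\alpha h(T)$. Let $L$ be a given integer with $2^{-L}\le R\le2^L$ and $\alpha\ge2^{-L}$. Then for any rational multiplicative $S$ and any $\eta\in(0,1/3]$ one can compute a number $b$ with
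\[
(1-\eta)\alpha\norm{S}\le b\le(1+\eta)^2\norm{S}.
\]
The number and lengths of the queries are polynomial in $m$, $L$, $1/\eta$, and the length of $S$. The remaining work is polynomial in these and in the lengths of the answers.
\end{theorem}
\begin{proof}
We may assume $S\ne0$. Start with $W_0=e_1^{\otimes d}$. Given a nonzero rational $W_t\in(\R^k)^{\otimes d}$, query the oracle at $T_t=W_t\boxtimes S$. Let $u_t$ be the answer and set $b_t=\ip{T_t}{u_t}$, so that $b_t\ge\alpha R\norm{T_t}>0$. Write $u_t$ as in \eqref{eq:core} and put
\[
W_t'=b_t^{-1}(V_1^\tp,\dots,V_d^\tp)\cdot T_t.
\]
By Lemma~\ref{lem:h}(a) and (c),
\begin{equation}\label{eq:exact}
h(W_t')\ge1,\qquad\frac1{k^dR}\le\norm{W_t'}\le\frac{\norm{T_t}}{b_t}\le\frac1{\alpha R}.
\end{equation}
Round $W_t'$ to a fixed dyadic grid, obtaining $W_{t+1}$ with $\norm{W_{t+1}-W_t'}\le\eta k^{-d}2^{-L}\le\eta/(k^dR)$. This takes polynomial time. Indeed, $V_j$ is found by extending a basis of the column space of the $j$th flattening of $u_t$ to $k$ independent vectors, orthogonalizing over $\mathbb{Q}$, and normalizing. Only the square roots in the last step need to be approximated.

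From \eqref{eq:exact} and Lemma~\ref{lem:h}(a) we get $h(W_{t+1})\ge1-\eta$ and $\norm{W_{t+1}}\le(1+\eta)\norm{W_t'}$. Together with the multiplicativity of $S$, these give
\begin{equation}\label{eq:round}
\frac{1-\eta}{k^dR}\le\norm{W_{t+1}}\le\frac{1+\eta}{\alpha R},\qquad b_t\le(1+\eta)\norm{S}\frac{\norm{W_t}}{\norm{W_{t+1}}}.
\end{equation}
The first pair of inequalities shows that $W_{t+1}$ is nonzero and has polynomial bit length, uniformly in $t$.

Let $\tau$ be the least integer with $(1+\eta)^\tau\ge2^{L+1}k^d$, and output $b=\min(b_1,\dots,b_\tau)$. For $t\ge1$, Lemma~\ref{lem:h}(b) gives $b_t\ge\alpha\norm{S}h(W_t)\ge(1-\eta)\alpha\norm{S}$. Multiplying the last inequality in \eqref{eq:round} over $t=1,\dots,\tau$ gives
\[
\biggl(\frac{b}{(1+\eta)\norm{S}}\biggr)^{\tau}\le\frac{\norm{W_1}}{\norm{W_{\tau+1}}}\le\frac{2k^d}{\alpha}\le(1+\eta)^\tau.\qedhere
\]
\end{proof}

\section{NP-hardness for tensor models of the Stiefel manifold}\label{sec:stie}

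Let $m=kN$ and $n\ge dm$. Divide the first $dm$ coordinates of $\R^n$ into $d$ blocks of size $m$, and let $Y_j\in\R^{m\times k}$ be the $j$th block of rows of $Y\in\V(k,n)$. For $T\in(\R^m)^{\otimes d}$, let $\widehat T\in(\R^n)^{\otimes d}$ be the copy of $T$ whose $j$th slot is supported on the $j$th block.

\begin{lemma}[Tensor models project onto admissible sets]\label{lem:block}
Let $0\ne v\in(\R^k)^{\otimes d}$ and let $\varphi(Y)$ be the traceless part of $(Y,\dots,Y)\cdot v$. Then $\widehat T$ is traceless and
\[
\ip{\widehat T}{\varphi(Y)}=\ip{\widehat T}{(Y,\dots,Y)\cdot v}=\ip{T}{(Y_1,\dots,Y_d)\cdot v}.
\]
The set $\K=\{(Y_1,\dots,Y_d)\cdot v:Y\in\V(k,n)\}$ is admissible, and $d^{-d/2}\norm{v}\le R\le\norm{v}$.
\end{lemma}
\begin{proof}
Different slots of $\widehat T$ have disjoint supports. So $\widehat T$ is traceless, and the identities follow. Block diagonal orthogonal matrices act on $\V(k,n)$, which makes $\K$ invariant under $\OO(m)^d$. Each $Y_j$ has rank at most $k$ and norm at most one, which gives \eqref{eq:core} and $R\le\norm{v}$. For the lower bound take every $Y_j=d^{-1/2}[e_1,\dots,e_k]$.
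\end{proof}

In particular, $Y\mapsto(Y,\dots,Y)\cdot v$ is a tensor model whenever $v\ne0$, $d\ge3$, and $n\ge dk$. Its image is the $\OO(n)$-orbit of $v$, so the next theorem applies to all such orbits.

\begin{theorem}[Stiefel tensor models are NP-hard]\label{thm:stie}
Consider an explicit family of tensor models of $\V(k,n)$.
\begin{enumerate}[\upshape (i)]
\item If $k\le n^{1-\delta}$, there is no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\item If $k\le n^{1-\delta}$, there is no $\varepsilon$-approximation for any $\varepsilon<1/2$ unless ETH fails.
\item If $k=o(n/\log^2n)$, there is no FPTAS unless ETH fails.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $N$, take the least $n$ in the family with $n\ge Dk(n)N$. Compute a nonzero constituent $\varphi$ of order $d\ge3$ and its tensor $v$, and let $\K$ be as in Lemma~\ref{lem:block}. Since $v$ is rational of polynomial length, we may take $L$ polynomial in $n$.

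The objective $f=\ip{\widehat T}{\varphi}$ has $f_{\max}=-f_{\min}=h(T)$. So \eqref{eq:apx} says that $f(Y)\ge(1-2\varepsilon)h(T)$. The tensor $(Y_1,\dots,Y_d)\cdot v$ is a block of $\varphi(Y)$, and hence a rational linear function of $\mu(Y)$. Thus an algorithm that achieves \eqref{eq:apx} is an oracle for Theorem~\ref{thm:iter} with $\alpha=1-2\varepsilon$.

If $k\le n^{1-\delta}$, then $n$ is polynomial in $N$. For (i), take $S=S_\Gamma$ and $\varepsilon=\eta=1/(100q^2)$. We obtain $\norm{S_\Gamma}$ with error at most $3\eta$, which determines $\omega(\Gamma)$. For (ii), take $S=S_A$ and $\eta=1/3$. We obtain $\norm{A}_{2\to4}$ within a constant ratio, and (H2) applies. For (iii), repeat the proof of (i). The hypothesis on $k$ and $N=q^2$ give $n=2^{o(q)}$, so we obtain $\omega(\Gamma)$ in time $2^{o(q)}$, and (H1) applies.
\end{proof}

The constant in (ii) is the best possible. On the orbit of a tensor of odd order every objective is odd, so the better of $Y_0$ and $-Y_0$ satisfies \eqref{eq:apx} with $\varepsilon=1/2$.

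When $k$ is bounded, one query about the optimal value suffices.

\begin{proposition}[Decision version]\label{prop:dec}
Let $k$ and $d\ge3$ be bounded, and let $v=v_n\in(\mathbb{Q}^k)^{\otimes d}$ be nonzero and computable in time polynomial in $n$. Given $n$, a traceless rational $T$, and a rational $\theta$, deciding whether
\[
\max_{Y\in\V(k,n)}\ip{T}{(Y,\dots,Y)\cdot v}>\theta
\]
is NP-hard under many-one reductions.
\end{proposition}
\begin{proof}
Suppose we are to decide whether $\omega(\Gamma)\ge s$, where $2\le s\le q$. Let $N=q^2$ and $\eta=1/(100q^2)$, and take $n\ge dkN$ of size $O(N)$. Rescale $v$ so that its largest entry has absolute value one. For $W\in(\R^k)^{\otimes d}$ and $\K$ as in Lemma~\ref{lem:block},
\[
h(W)=\max\Bigl\{\ip{W}{(A_1,\dots,A_d)\cdot v}:A_j\in\R^{k\times k},\ \sum\nolimits_jA_j^\tp A_j\preceq I\Bigr\},
\]
because $W$ involves only $k$ rows of each $Y_j$, and at least $k$ rows of $Y$ are left over.

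Thus $h(W)$ and $\norm{W}$ are maxima of polynomials over fixed convex bodies of bounded dimension. For $W$ on the boundary of the unit cube, the Lipschitz constants are bounded and both maxima are bounded away from zero. A grid search over $W$ and the inner variables therefore finds, in time polynomial in $1/\eta$, a rational $W$ with $h(W)\ge(1-\eta)\rho\norm{W}$. After rescaling we also have $|h(W)-1|\le\eta$.

By Proposition~\ref{prop:gadget}, $h(W\boxtimes S_\Gamma)$ is within $3\eta$ of $(1-1/\omega(\Gamma))^{1/2}$. Take $T=\widehat{W\boxtimes S_\Gamma}$, and take $\theta$ within $\eta$ of the midpoint of $(1-1/(s-1))^{1/2}$ and $(1-1/s)^{1/2}$. Then the maximum exceeds $\theta$ exactly when $\omega(\Gamma)\ge s$. In either case it differs from $\theta$ by at least $1/(5q^2)$.
\end{proof}

We record two special cases. The \emph{comass} of an alternating $k$-form is its maximum over orthonormal $k$-frames, and the dual norm is the \emph{mass}.

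\begin{corollary}[Comass is NP-hard]\label{cor:comass}
For every fixed $k\ge3$, computing the comass of a $k$-form on $\R^n$ is NP-hard, and so is weak membership in the unit mass ball.
\end{corollary}
\begin{proof}
Take $v=e_1\wedge\dots\wedge e_k$ in Proposition~\ref{prop:dec} and antisymmetrize $T$. The gap at the end of that proof shows that weak membership in the unit comass ball is NP-hard. Weak membership in the unit ball of a norm is polynomial-time equivalent to weak membership in that of its dual, when the constants comparing the norm with the Euclidean norm have polynomial bit length \cite{FL}. Here those constants are polynomial in $n$.
\end{proof}

The cone of algebraic curvature tensors with nonnegative sectional curvature is known to have no semidefinite representation for $n\ge5$ \cite{BKM}. The next corollary is a computational counterpart.

\begin{corollary}[Sectional curvature is coNP-hard]
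Deciding whether an algebraic curvature tensor on $\R^n$ has nonnegative sectional curvature is coNP-hard, even for Einstein tensors.
\end{corollary}
\begin{proof}
Write $x\wedge y=x\otimes y-y\otimes x$ and apply Proposition~\ref{prop:dec} with $k=2$ and $v=(e_1\wedge e_2)^{\otimes2}$. Let $C$ be the orthogonal projection of $T$ onto the algebraic curvature tensors. It is a rational combination of slot permutations of $T$, so it is traceless. For $Y=[x,y]$, the tensor $(x\wedge y)^{\otimes2}$ is itself an algebraic curvature tensor. Hence $\ip{T}{(x\wedge y)^{\otimes2}}=4C(x,y,x,y)$. Let $C_1$ be the tensor of constant curvature one. Then $\theta C_1-4C$ is Einstein, and its sectional curvature is nonnegative exactly when the maximum is at most $\theta$.
\end{proof}

\section{NP-hardness for tensor models of the Grassmannian and orthogonal group}\label{sec:gr}

When $k$ and $n-k$ are both large there may be no room for the preceding construction. In that case we use traces over large blocks to isolate one matching in the normal form. The count of cycles below is the usual one from large-matrix expansions.

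\begin{lemma}[Multilinear forms on the cube as LP]\label{lem:cube}
Let $\varphi$ be a nonzero constituent of order $2l$ of an explicit model of $\Gr(k,n)$ or $\OO(n)$. Let $a\in(\mathbb{Q}^N)^{\otimes l}$, $\eta>0$, and $r=\lceil(2lN)^l/\eta\rceil$. Suppose $lNr\le\min(k,n-k)$ for $\Gr(k,n)$, or $2lNr\le n$ for $\OO(n)$. Then in polynomial time one can find an objective $f=\ip{T}{\varphi}$ such that both $f_{\max}$ and $-f_{\min}$ are within $\eta\norm{a}_\square$ of $\norm{a}_\square$.
\end{lemma}
\begin{proof}
Let $X$ denote the orthogonal matrix $2P-I$ or $Q$. By Lemma~\ref{lem:nf}, $\varphi(x)$ is the traceless part of $\sum_\pi c_\pi x^\pi$. Number the slots so that $\pi_0=\{(1,2),\dots,(2l-1,2l)\}$ has the largest $|c_\pi|$.

For $j\le l$ and $i\le N$, choose diagonal matrices $E_{ji}$ with pairwise disjoint supports, each having $r$ entries $1$, $r$ entries $-1$, and no other nonzero entries. Set
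\[
T=\frac1{c_{\pi_0}(2r)^l}\sum_{i_1,\dots,i_l}a_{i_1\cdots i_l}\,E_{1i_1}\otimes\dots\otimes E_{li_l}.
\]
Each $E_{ji}$ has trace zero and the product of two different ones is zero. So $T$ is traceless and $f(x)=\sum_\pi c_\pi\ip{T}{x^\pi}$.

The number $\ip{E_{1i_1}\otimes\dots\otimes E_{li_l}}{x^\pi}$ is a product with one factor for each cycle of the multigraph $\pi\cup\pi_0$. That factor is the trace of a product in which matrices $E_{ji}$ alternate with $X$ or $X^\tp$. The product has rank at most $2r$ and norm at most one, so its trace is at most $2r$ in absolute value. For $\pi=\pi_0$ we get $\prod_j\tr(E_{ji_j}X)$. There are fewer than $(2l)^l$ other matchings, and each gives at most $l-1$ cycles.

Let $t_j(x)\in[-1,1]^N$ have entries $\tr(E_{ji}X)/(2r)$. Every entry of $a$ is at most $\norm{a}_\square$ in absolute value, so
\[
\bigl|f(x)-a\bigl(t_1(x),\dots,t_l(x)\bigr)\bigr|\le\frac{(2l)^lN^l}{2r}\norm{a}_\square\le\eta\norm{a}_\square.
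\]
A multilinear form attains both $\norm{a}_\square$ and $-\norm{a}_\square$ at sign vectors. It remains to see that every choice of signs $s_{ji}$ occurs as $(t_1(x),\dots,t_l(x))$. The diagonal matrix $\sum s_{ji}E_{ji}$ has $lNr$ entries $1$ and $lNr$ entries $-1$. Fill the rest of its diagonal with $\pm1$ to obtain $X$. For $\Gr(k,n)$, our assumption lets us do this with exactly $k$ entries $1$ in total.
\end{proof}

A point that satisfies \eqref{eq:apx} for this objective has
\begin{equation}\label{eq:cube}
(1-2\varepsilon-\eta)\norm{a}_\square\le f(x)\le(1+\eta)\norm{a}_\square.
\end{equation}
Tensor models of $\Gr(k,n)$ and $\OO(n)$ have even height. For a family of them, put $\varepsilon_0=1/2$ if all heights are at least six, and $\varepsilon_0=1/2-1/\pi$ otherwise.

\begin{theorem}[Orthogonal tensor models are NP-hard]\label{thm:orth}
Unless $\mathrm{P}=\mathrm{NP}$, an explicit family of tensor models of $\OO(n)$ has no $\varepsilon$-approximation for any $\varepsilon<\varepsilon_0$. The same holds for $\Gr(k,n)$ when $n^\delta\le k\le n-n^\delta$.
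\end{theorem}
\begin{proof}
Fix a small constant $\eta$. Given an instance of (H3), take $n$ polynomial in $N$ and large enough for Lemma~\ref{lem:cube} with any $l\le D$. Apply that lemma to a constituent of largest order $2l$, after padding the instance to order $l$. By \eqref{eq:cube} we estimate $\norm{a}_\square$ within ratio $(1-2\varepsilon-\eta)/(1+\eta)$. For small $\eta$ this ratio is positive if $\varepsilon<1/2$, and exceeds $2/\pi$ if $\varepsilon<1/2-1/\pi$.
\end{proof}

\begin{theorem}[Grassmannian tensor models are NP-hard]\label{thm:gr}
Let $k=k(n)$ be arbitrary. An explicit family of tensor models of $\Gr(k,n)$ has no FPTAS unless $\mathrm{P}=\mathrm{NP}$. It has no $\varepsilon$-approximation for any $\varepsilon<\varepsilon_0$ unless ETH fails.
\end{theorem}
\begin{proof}
Since $k(n)$ may oscillate, we prepare both reductions before choosing between them. Suppose there is an FPTAS. From a 3-SAT formula construct a graph $\Gamma$ as in (H1) and a tensor $a$ as in (H3), padded so that $S_\Gamma$ and $a$ have the same $N$. Fix a small constant $\eta$ and choose $n$, polynomial in $N$, with $\sqrt n\ge DN\lceil(2DN)^D/\eta\rceil$. Let $k'=\min(k,n-k)$.

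If $k'\ge\sqrt n$, then Lemma~\ref{lem:cube} applies, and we decide the formula as in Theorem~\ref{thm:orth}. If $k'<\sqrt n$, compose $\mu$ with $Y\mapsto YY^\tp$ or $Y\mapsto I-YY^\tp$, according as $k'=k$ or $k'=n-k$. This gives a model of $\V(k',n)$ with the same image and the same height. Since $n\ge Dk'N$, the proof of Theorem~\ref{thm:stie}(i) computes $\omega(\Gamma)$ and decides the formula.

For the second claim, replace $\Gamma$ by the matrix $A$ of (H2) and use the proof of Theorem~\ref{thm:stie}(ii). A formula with $s$ clauses is then decided in time $2^{o(s)}$.
\end{proof}

\section{NP-hardness for tensor models of the Cartan manifold}\label{sec:car}

On $\PD$ it is already hard to tell whether the supremum is finite. The reason is that the behavior of an objective at infinity is governed by a tensor model of a Stiefel manifold. The relation between highest weight vectors and $\OO(n)$-invariant vectors that we use is the classical one behind the Cartan--Helgason theorem.

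We need two facts about tensor spaces of $\GL(n)$. A \emph{highest weight vector} is a nonzero tensor $u$ that is a common eigenvector of the diagonal matrices and is fixed by the unit upper triangular matrices.
\begin{enumerate}[\upshape ({F}1)]
\item In the module generated by $u$, the weight space of $u$ is $\R u$. Every other weight is obtained from that of $u$ by subtracting a nonempty sum of vectors $e_i-e_j$ with $i<j$ \cite[Section~3.2]{GW}.
\item Suppose $u$ is traceless, with $d_1$ upper and $d_2$ lower slots, and $n\ge d_1+d_2$. Then its weight is a nonincreasing integer vector whose positive entries sum to $d_1$ and whose negative entries sum to $-d_2$ \cite[Section~1]{Koi}.
\end{enumerate}
The weight of a standard basis tensor counts its upper indices positively and its lower indices negatively. So in (F2) there is no cancellation between the two, and $u$ involves only the first $d_1$ and the last $d_2$ coordinates of $\R^n$.

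\begin{theorem}[Cartan tensor models are NP-hard]\label{thm:car}
For every explicit family of tensor models of $\PD$, deciding whether an objective is unbounded above is NP-hard under many-one reductions.
\end{theorem}
\begin{proof}
Let $n\ge2D$ and let $\varphi$ be a nonzero constituent of order $d\ge3$. Then $\varphi(gg^\tp)=g\cdot\varphi(I)$. The span $\mathbb{U}$ of the image of $\varphi$ is generated from $\varphi(I)$ by the Lie algebra action of the matrices $e_ie_j^\tp$. So we can compute a rational basis of $\mathbb{U}$ in polynomial time. Find a nonzero element of $\mathbb{U}$ annihilated by all $e_ie_j^\tp$ with $i<j$, and take one of its nonzero weight components. This is a rational highest weight vector $u\in\mathbb{U}$.

Compute the module $\mathbb{L}$ generated by $u$ and the orthogonal projection $\Pi$ onto it. The tensor $w=\Pi\varphi(I)$ is $\OO(n)$-invariant. It is nonzero because $\varphi(I)$ generates $\mathbb{U}$.

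By the QR decomposition, each $g\cdot u$ is a positive multiple of some $Q\cdot u$ with $Q\in\OO(n)$. Hence the tensors $Q\cdot u$ span $\mathbb{L}$, and an $\OO(n)$-invariant element of $\mathbb{L}$ that is orthogonal to $u$ must vanish. It follows that the invariant elements of $\mathbb{L}$ are the multiples of $w$, and that $\ip{w}{u}\ne0$. Changing the sign of $u$ if needed, we have $\ip{w}{u}>0$ and
\begin{equation}\label{eq:avg}
\int_{\OO(n)}Q\cdot u\,dQ=\frac{\ip{w}{u}}{\ip{w}{w}}\,w.
\end{equation}

Let $T\in\mathbb{L}$ and $f=\ip{T}{\varphi}$, so that $f(gg^\tp)=\ip{T}{g\cdot w}$. We claim that
\begin{equation}\label{eq:unb}
\sup f=+\infty\quad\Longleftrightarrow\quad\ip{T}{Q\cdot u}>0\text{ for some }Q\in\OO(n).
\end{equation}
If there is no such $Q$, then $\ip{T}{g\cdot u}\le0$ for all $g\in\GL(n)$, and \eqref{eq:avg} gives $f\le0$. Conversely, let $\Lambda_t=\diag(t^{n-1},t^{n-3},\dots,t^{1-n})$. By (F2), $\Lambda_t\cdot u=t^\gamma u$ with $\gamma>0$. By (F1) and the orthogonality of weight spaces,
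\[
\lim_{t\to\infty}t^{-\gamma}f(Q\Lambda_t^2Q^\tp)=\lim_{t\to\infty}\ip{T}{Q\cdot(t^{-\gamma}\Lambda_t\cdot w)}=\frac{\ip{w}{u}}{\ip{u}{u}}\ip{T}{Q\cdot u}.
\]
This proves \eqref{eq:unb}.

The tensor $u$ involves at most $d$ coordinates, and $\OO(n)$ acts alike on upper and lower slots. So the orbit $\OO(n)\cdot u$ equals $\{(Y,\dots,Y)\cdot v:Y\in\V(d,n)\}$ for a nonzero rational $v$ that we have computed in polynomial time. Given an instance $(T_0,\theta)$ of Proposition~\ref{prop:dec} for this $v$, set $T=\Pi T_0-\theta w/\ip{w}{u}$. Then $\ip{T}{Q\cdot u}=\ip{T_0}{Q\cdot u}-\theta$, and \eqref{eq:unb} completes the reduction.
\end{proof}

\section{LP over matrix models is polynomial-time}\label{sec:easy}

The other half of the dichotomy follows from the normal form and known algorithms.

\begin{lemma}[LP over matrix models]\label{lem:easy}
LP is polynomial-time over every explicit family of matrix models of $\Gr(k,n)$, $\OO(n)$, $\PD$, or $\V(k,n)$ with $k$ fixed.
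\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nf}, we can rewrite the objective in the form shown in the first table of Section~\ref{sec:intro}. On $\Gr(k,n)$ and $\OO(n)$ it is affine, and a maximizer comes from an eigenvalue or singular value decomposition \cite[Lemma~9.1]{LLY}.

On $\V(k,n)$ we have a quadratic objective and a fixed number of quadratic constraints, to which we add $\tr(Y^\tp Y)\le k$. With a fixed number of quadratic constraints, one of them strictly convex, an $\eta$-feasible and $\eta$-optimal point can be found in time polynomial in the input length and $\log(1/\eta)$ \cite{Bie}. Its polar factor is a nearby point of $\V(k,n)$. In all three compact cases we obtain a rational point by rounding the vectors in a Householder factorization.

On $\PD$, write the objective as $c-\tr(AX)-\tr(BX^{-1})$ with $A,B$ symmetric. If $z^\tp Az<0$, it is unbounded along $X=I+tzz^\tp$. If $z^\tp Bz<0$, it is unbounded along the inverses of these matrices. Otherwise $A,B\succeq0$, and
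\[
\tr(AX)+\tr(BX^{-1})\ge2\norm{A^{1/2}X^{1/2}}_F\norm{X^{-1/2}B^{1/2}}_F\ge2\tr\bigl((A^{1/2}BA^{1/2})^{1/2}\bigr).
\]
For $A,B\succ0$, equality holds at $X=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$. This is the well-known variational formula for the fidelity. In general, apply it to $A+\eta I$ and $B+\eta I$ and round the resulting $X$. Since the matrix square root is H\"older continuous, an $\eta$ of polynomial bit length suffices.
\end{proof}

Theorems~\ref{thm:stie}, \ref{thm:orth}, \ref{thm:gr}, \ref{thm:car} and Lemma~\ref{lem:easy} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

The hardness found in \cite{LLY} cannot be avoided by passing to a smaller coordinate-free linear class of polynomial objectives. On the Grassmannian, every such class that is explicit and of bounded degree is NP-hard unless it consists of the affine functions that were already known to be easy. Unless $\mathrm{P}=\mathrm{NP}$, further tractable classes of bounded degree must single out some directions in $\R^n$ or fail to be linear spaces. The spectral gap condition of \cite{TKLL} is an example of the second kind.

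\subsection*{Future work} Our classification is incomplete for $\V(k,n)$ with growing $k$, in two ways. First, matrix models need not be tractable there, since QP is NP-hard \cite{LLT}. Second, Theorem~\ref{thm:stie} stops short of $k=n$. We expect it to hold for all $k$, in the sense that LP is NP-hard over the $\OO(n)$-orbits of any explicit family of nonzero traceless tensors of order at least three. We have not proved this. A proof would have to use more than invariance, since the Euclidean unit sphere of $(\R^m)^{\otimes d}$ meets every condition for an admissible set except \eqref{eq:core}, and LP over it is trivial.

\end{document}
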